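\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Log}{Log}

\title{The storage capacity of the Ising perceptron:\\
a proof without numerical conditions}
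\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Krauth--M\'ezard formula, the Ising perceptron with $N$
weights and zero margin stores $(\alpha_\star+o(1))N$ random patterns, where
$\alpha_\star\approx0.833$. The existing proof joins a conditional lower bound
of Ding and Sun, a conditional upper bound of Huang, and Shmalo's
interval-arithmetic verification of their hypotheses.

We prove the formula for Gaussian disorder without either conditional theorem
and without a computer. For the lower bound we plant a configuration around the
output of approximate message passing and show that this costs relative entropy
$o(N)$. The estimate comes down to one scalar inequality, which follows from
the convexity of two explicit functions. For the upper bound we use one Gaussian
interpolation, whose remainder is controlled by a sum of squares. As in the
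existing proof, the universality theorem of Nakajima and Sun extends the result
to standardized i.i.d.\ subgaussian disorder.
\end{abstract}

\section{Introduction}

Given independent standard Gaussian patterns $g^1,g^2,\ldots\in\R^N$, the
solutions of the Ising perceptron at margin $\kappa=0$ form the set
\[
 S_N^M=\bigl\{\sigma\in\{-1,+1\}^N:\ g^a\cdot\sigma\ge0
 \text{ for }a=1,\ldots,M\bigr\}.
\]
Write $M_N=\max\{M:S_N^M\ne\emptyset\}$. A replica computation led Krauth and
M\'ezard \cite{KM} to an explicit value $\alpha_\star\approx0.833$ for the limit
of $M_N/N$. We recall its definition in \S\ref{sec:statements}.

The existing proof has several parts. Ding and Sun \cite{DS} obtained the lower
bound with positive probability by a conditional second moment method, assuming
that a function of one variable has the right sign. Sharp-threshold theorems
\cite{Xu,NS} raise the probability to $1-o(1)$. Huang \cite{Huang} obtained the
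upper bound by comparison with a model that has a planted TAP fixed point,
assuming that a function of two variables has the right sign. Shmalo
\cite{Shmalo} established both assumptions, by analytic reductions followed by
interval arithmetic on several thousand cells, and so completed the proof of the
following theorem. We prove it by a different and much shorter route.

\begin{theorem}\label{thm:main}
At margin zero and with Gaussian patterns, $M_N/N$ converges to $\alpha_\star$
in probability. The limit is the same when the entries of the patterns are
i.i.d.\ from any fixed subgaussian law with mean zero and variance one.
\end{theorem}

\begin{remark}[Status]
The second sentence is deduced from the first by the universality theorem of
\cite{NS}, as in \cite{Shmalo}. The only specialized result quoted for the first
sentence is state evolution for approximate message passing (AMP), with its
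conditioning lemma. The numerical conditions of \cite{DS,Huang} are bypassed,
not verified. We prove that the equations defining $\alpha_\star$ have a
solution, but we do not recompute its decimal digits.
\end{remark}

Three changes of method account for the simplification.

First, relative entropy takes the place of the second moment. Following
\cite{DS,Bol19}, we condition on finitely many steps of AMP. In the remaining
randomness we plant a configuration that nearly satisfies all constraints at
density $\alpha_\star$. The planted law is within relative entropy $o(N)$ of the
true one (\S\ref{sec:planted}), so by Gaussian concentration the true model has
approximate solutions too. At any smaller density these yield exact solutions
(\S\ref{sec:solutions}).

Second, the scalar inequality that this argument needs can be proved by hand
(\S\ref{sec:scalar}). The function in question vanishes at both ends of its
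domain; at the far end this is the equation defining $\alpha_\star$. Its
derivative has the sign of a concave function that starts at zero. It therefore
rises and then falls, and no interior value has to be computed.

Third, the upper bound needs neither AMP nor a numerical condition. Two
identities of Ghirlanda--Guerra type \cite{GG} give a sign to the remainder in
the replica-symmetric interpolation (\S\ref{sec:upper}).

\medskip\noindent
Several of the tools are borrowed. Transfer from a planted model goes back to
\cite{AC}. Our planted model is close to the generalized linear models of
\cite{BKMMZ}, the scalar inequality says that its replica-symmetric potential is
optimized at zero overlap, and single-crossing conditions of this kind appear in
\cite{RP}. In \S\ref{sec:planted} and \S\ref{sec:upper} we argue at a point where
a free energy touches a smooth barrier, a device due to Mourrat \cite{Mourrat}.
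The interpolation is of the kind used in \cite{TalBook}, and the passage from
soft to hard constraints follows ideas of \cite{Tal99,TalBook,Xu,NS}. At positive
temperature, a variational formula for the free energy is given in
\cite{OpenAI}; see also \cite{CM}. General variational upper bounds are proved in
\cite{CCGM} using probability cascades and overlap synchronization. In view of
these works, what \S\ref{sec:upper} contributes is an elementary proof rather
than a new bound. Uniqueness of the replica-symmetric saddle point, which we do
not need, is treated in \cite{Nak}.

\section{The statements being proved}\label{sec:statements}

Let $\varphi$ be the standard Gaussian density, $\Psi(x)=\int_x^\infty\varphi$,
and $\cE=\varphi/\Psi$. A standard Gaussian conditioned to exceed $x$ has mean
$\cE(x)$ and variance $1-\cE'(x)$. It is classical \cite{Sampford} that
\[
 \cE(x)>\max(x,0),\qquad \cE'=\cE\,(\cE-x)\in(0,1),\qquad \cE''>0 .
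\]
Given $q\in(0,1)$ and $\psi>0$, let $X\sim N(0,\psi)$, $U\sim N(0,q/(1-q))$ and
$Z,Z'\sim N(0,1)$ be independent. The fixed-point equations are
\begin{equation}\label{eq:fp}
 q=\E\tanh^2X,\qquad \psi(1-q)=\alpha\,\E\,\cE(U)^2,
\end{equation}
and the Gardner free energy is
\[
 \sG(\alpha,q,\psi)=\E\log2\cosh X-\tfrac12\psi(1-q)+\alpha\,\E\log\Psi(U).
\]
Call $(\alpha,q,\psi)$ \emph{admissible} if \eqref{eq:fp} holds and
$\frac12\le q\le\frac45$, and \emph{critical} if in addition $\sG=0$. Critical
triples exist by Lemma~\ref{lem:exist}. We let $(\alpha_\star,q,\psi)$ be any one
of them and prove $M_N/N\to\alpha_\star$; in particular $\alpha_\star$ does not
depend on the choice. The constant in \cite{DS,Huang,Shmalo} is defined by a
solution of the same equations with $q\approx0.564$, so it is this number.

For $f:\R\to\R$ put
\[
 \cZ_M(f)=\sum_{\sigma\in\{\pm1\}^N}\exp\sum_{a\le M}
 f\bigl(g^a\cdot\sigma/\sqrt N\bigr).
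\]
We write $x_-=\max(-x,0)$, apply scalar functions to vectors coordinatewise, and
use $|\cdot|$ for the Euclidean norm. Section~\ref{sec:assembly} deduces the
theorem from three statements about Gaussian patterns.

\begin{proposition}[Approximate solutions]\label{prop:approx}
Let $A$ be the matrix with rows $g^a/\sqrt N$,
$a\le\lfloor\alpha_\star N\rfloor$. Then
$\Delta(A):=\min_{\sigma\in\{\pm1\}^N}|(A\sigma)_-|$ satisfies
$\E\Delta(A)=o(\sqrt N)$.
\end{proposition}

\begin{proposition}[Hard constraints]\label{prop:hard}
Let $M=O(N)$, $\delta>0$ and $f_\beta(x)=-\beta x_-^2$. Suppose that
$\PP(\cZ_M(f_\beta)\ge e^{2\delta N})\to1$ for every sufficiently large fixed
$\beta$. Then $\PP(S_N^M\ne\emptyset)\to1$.
\end{proposition}

\begin{proposition}[Replica-symmetric bound]\label{prop:upper}
Let $f$ be smooth and bounded with bounded derivatives, $0<q<1$, and
$M/N\to\alpha$. Then
\[
 \limsup_{N}\frac{\E\log\cZ_M(f)}N
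 \le\alpha\,\E\log\E_{Z'}e^{f(\sqrt qZ+\sqrt{1-q}Z')}
 +\sup_{s\ge0}\Bigl\{\E\log2\cosh(sZ)-\frac{1-q}2s^2\Bigr\}.
\]
\end{proposition}

We will use the standard filtering identities for a Gaussian channel
\cite{LS,GSV}. Let $\tau$ be a random vector with finitely many values, let
$\mathcal D$ be side information, and let $Y_h=h\tau+B_h$, where $B$ is a
Brownian motion independent of $(\tau,\mathcal D)$. Let $b_h$ and $\Sigma_h$ be
the mean and covariance of $\tau$ given $(\mathcal D,Y_h)$. Let $L_h$ be the
density of $Y_h$ given $\mathcal D$ relative to the law of $B_h$, evaluated at
$Y_h$. Then $\widetilde B_h=Y_h-\int_0^hb_s\dd s$ is a Brownian motion in the
filtration of the observations, and
\begin{equation}\label{eq:filter}
 \mathrm db_h=\Sigma_h\dd\widetilde B_h,\qquad
 \mathrm d\log L_h=b_h\cdot\mathrm d\widetilde B_h+\tfrac12|b_h|^2\dd h .
\end{equation}
Also, the mutual information of $\tau$ and $Y_h$ given $\mathcal D$ is
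$\frac12\int_0^h\E\operatorname{tr}\Sigma_s\dd s$.

\section{The scalar inequality}\label{sec:scalar}

In this section $(\alpha,q,\psi)$ is admissible. We attach one function to a
single spin and one to a single constraint.

\emph{One spin.} Given $X$, let $\sigma\in\{\pm1\}$ have mean $\tanh X$, and set
\[
 v(h)=\E\Var(\sigma\mid X,\,h\sigma+B_h),\qquad
 \rho(h)=1-\frac{v(h)}{1-q},\qquad
 I(h)=\frac{1-q}2\int_0^h\rho(s)\dd s .
\]
The function $v$ decreases from $1-q$ to $0$. By the mutual information formula,
$\frac12\int_0^\infty v$ is the entropy of $\sigma$ given $X$, namely
\[
 H=\E[\log2\cosh X-X\tanh X]=\E\log2\cosh X-\psi(1-q).
\]
Hence, by monotone convergence,
\begin{equation}\label{eq:H}
 hI'(h)-I(h)=\frac12\int_0^h\bigl(v(s)-v(h)\bigr)\dd s\longrightarrow H
 \qquad(h\to\infty).
\end{equation}
Since $\sech^2x\ge e^{-x^2}$, we also have
\begin{equation}\label{eq:psi}
 1-q\ge(1+2\psi)^{-1/2},\qquad\text{and in particular }\psi\ge\tfrac32 .
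\end{equation}

\begin{lemma}[Spin convexity]\label{lem:spin}
The function $v^{-1/2}$ is convex on $[0,\infty)$, and
$0<-v'(h)\le-v'(0)=\E\sech^4X$.
\end{lemma}
\begin{proof}
Given $X$, the observation has density $e^{-h/2}\cosh(X+y)/\cosh X$ relative to
the law of $B_h$, and the posterior variance is $\sech^2(X+y)$. Also
$\sech x=\E e^{i\zeta x}$, where $\zeta$ has density $\frac12\sech(\pi\zeta/2)$.
With $\zeta'$ an independent copy and $\lambda=(1+\zeta^2)/2\ge\frac12$, this
gives
\begin{equation}\label{eq:v}
 v(h)=e^{-h/2}\,\E[\sech X\,\sech(X+B_h)]
 =\E\bigl[e^{-\lambda h}\,e^{-\psi(\zeta+\zeta')^2/2}\bigr].
\end{equation}
Put $V(x)=\sech^2x$. The operator $\frac12(\partial_x^2-1)$ sends $\sech$ to
$-\sech^3$, and $\sech^3$ to $4\sech^3-6\sech^5$. So $v'(0)=-\E V^2$ and
$v''(0)=\E[6V^3-4V^2]$, with $V$ evaluated at $X$. The bounds on $v'$ now follow
from the last expression in \eqref{eq:v}. We claim that
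\begin{equation}\label{eq:ode}
 v''+2v'+\tfrac23v\le0 .
\end{equation}
This implies $vv''\le-2vv'-\frac23v^2\le\frac32v'^2$, which is the asserted
convexity.

On $[\frac12,\infty)$ the polynomial $p(\lambda)=\lambda^2-2\lambda+\frac23$
changes sign once, from negative to positive, at $\lambda_0=1+1/\sqrt3$. Thus
$p(\lambda)e^{-\lambda h}\le p(\lambda)e^{-\lambda_0h}$, and by \eqref{eq:v} it
suffices to prove \eqref{eq:ode} at $h=0$. We have
\[
 6V^3-6V^2+\tfrac23V=\tfrac65\bigl(V(V-\tfrac13)\tanh x\bigr)'-\tfrac2{15}V .
\]
By Gaussian integration by parts, the left side of \eqref{eq:ode} at $h=0$ is
\[
 \E\Bigl[V\Bigl(\frac6{5\psi}\,(V-\tfrac13)X\tanh X-\frac2{15}\Bigr)\Bigr].
\]
As $\psi\ge\frac32$, it remains to see that $(V-\frac13)x\tanh x\le\frac16$ when
$V>\frac13$. From $|x|\le|\sinh x|$, this quantity is at most
$(V-\frac13)(1-V)/\sqrt V$. For $V\ge\frac49$ that is at most
$\frac19\cdot\frac32=\frac16$. For $V<\frac49$ it is at most
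$\sqrt V-1/(3\sqrt V)\le\frac23-\frac12=\frac16$.
\end{proof}

\emph{One constraint.} For $u\in\R$, condition a standard Gaussian to exceed $u$
and subtract its mean. The result $\xi$ is centered, has variance at most one,
and satisfies $\xi\ge u-\cE(u)$. Its density relative to $N(0,1)$ is
\begin{equation}\label{eq:ell}
 \ell_u(x)=\frac{e^{-x\cE(u)-\cE(u)^2/2}}{\Psi(u)}\,
 \mathbf 1\{x\ge u-\cE(u)\}\le\frac{e^{\cE'(u)}}{\Psi(u)}\le\frac e{\Psi(u)} .
\end{equation}
For $0\le r\le1$, the relative density of $\sqrt r\,\xi+\sqrt{1-r}\,Z$ is
$\ell_{u,r}(x)=\E\ell_u(\sqrt r\,x+\sqrt{1-r}\,Z')$. Let $w$ be the density of
$U$ divided by $\Psi$, and for $r,c\in[0,1]$ set
\[
 J(r)=\E\bigl[\ell_{U,r}(Z)\log\ell_{U,r}(Z)\bigr],\qquad
 K(c)=\E\bigl[\cE(Z)\,w(Z_c)\bigr],\quad Z_c=cZ+\sqrt{1-c^2}\,Z'.
\]

\begin{lemma}[Constraint convexity]\label{lem:constraint}
The function $K$ is convex on $[0,1]$, with $K(1)=\E\,\cE(U)^2$ and
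$K(1)-K'(1)=2\,\E\,\cE'(U)^2$. Moreover,
\begin{equation}\label{eq:J}
 J(r)=\int_{\sqrt{1-r}}^1K(c)\dd c-\frac r2K(1),\qquad
 \int_0^1K(c)\dd c=-\E\log\Psi(U).
\end{equation}
\end{lemma}
\begin{proof}
Fix $u$, put $T_r=(u-B_r)/\sqrt{1-r}$, and consider the bounded martingale
$p_r=\PP(B_1\ge u\mid B_r)=\Psi(T_r)$. Given $B_1\ge u$, the variable
$B_r/\sqrt r$ has the law of $\sqrt r(\xi+\cE(u))+\sqrt{1-r}Z$, and its entropy
relative to $N(0,1)$ is $\E[(p_r/p_0)\log(p_r/p_0)]$. At $r=1$ this equals
$-\log\Psi(u)$. By It\^o's formula its derivative in $r$ is
\[
 \frac{\E[\varphi(T_r)\cE(T_r)]}{2(1-r)\Psi(u)} .
\]
Average over $u=U$ and substitute $u=cx+B_r$ with $c=\sqrt{1-r}$. The derivative
becomes $K(c)/(2c)$. Centering lowers the relative entropy by $r\cE(u)^2/2$, and
$K(1)=\int\varphi\cE w=\E\,\cE(U)^2$. This proves \eqref{eq:J}.

The functions $w,w',w''$ lie in $L^p(N(0,1))$ for some $p>1$, and
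$\cE,\cE',\cE''$ grow at most polynomially. Gaussian interpolation therefore
gives $K^{(j)}(c)=\E[\cE^{(j)}(Z)w^{(j)}(Z_c)]$ for $j=1,2$. Integrating by parts
and using $\cE''=\cE'(2\cE-x)-\cE$, we find
\[
 K'(1)=\int\varphi\,(x\cE'-\cE'')\,w=\E\bigl[\cE(U)^2-2\cE'(U)^2\bigr].
\]

Since $\cE$ is convex, it remains to prove that $w$ is convex. With
$\theta=(1-q)/q\in[\frac14,1]$,
\[
 w''/w=(\cE-\theta x)^2+\cE'-\theta .
\]
For $x\ge0$ this is at least $(\cE-x)^2+\cE'-1=\cE''/\cE>0$. For $x=-y<0$, and
with $\cE=\cE(-y)$, we need
\begin{equation}\label{eq:w}
 \theta y^2+\frac{y\cE}\theta+2y\cE+\frac{2\cE^2}\theta\ge1 .
\end{equation}
If $y\ge2$, the first term suffices. In general the first two terms sum to at
least $2\sqrt{y^3\varphi(y)}$, because $\cE\ge\varphi(y)$. On $[1,2]$ the
log-concave function $y^3\varphi(y)$ is smallest at $y=1$, so the left side of
\eqref{eq:w} is at least $2\sqrt{\varphi(1)}+2\varphi(2)>0.9+0.1$. On $[0,1]$ we
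have $2\sqrt{y^3\varphi(y)}\ge0.9y^2\ge\frac2\pi y^2$, so the left side is at
least $\frac\pi2(\cE+\frac2\pi y)^2$. This is at least one, because $\cE(-y)$
lies above its tangent $\sqrt{2/\pi}-\frac2\pi y$.
\end{proof}

From \eqref{eq:fp} and \eqref{eq:J}, every admissible triple satisfies
\begin{equation}\label{eq:G}
 \sG(\alpha,q,\psi)=H-\alpha J(1).
\end{equation}

\begin{lemma}[Scalar inequality]\label{lem:scalar}
For a critical triple,
\begin{gather}
 \alpha J(\rho(h))\le hI'(h)-I(h)\qquad\text{for all }h\ge0,\label{eq:scalar}\\
 \alpha\,\E\,\cE'(U)^2\;\E\sech^4X\le(1-q)^2.\label{eq:AT}
\end{gather}
\end{lemma}
\begin{proof}
Let $W(h)=hI'(h)-I(h)-\alpha J(\rho(h))$. Then $W(0)=0$, and $W(\infty)=\sG=0$
by \eqref{eq:H} and \eqref{eq:G}. By Lemma~\ref{lem:spin},
$s(h)=(1-\rho(h))^{-1/2}$ is an increasing convex bijection from $[0,\infty)$ to
$[1,\infty)$, so its inverse $h(s)$ is concave. By \eqref{eq:J},
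\[
 W'(h)=\tfrac12\rho'(h)\,\Gamma(s(h)),\qquad
 \Gamma(s)=(1-q)h(s)-\alpha\bigl(sK(1/s)-K(1)\bigr).
\]
The function $sK(1/s)$ is convex because $K$ is. So $\Gamma$ is concave with
$\Gamma(1)=0$, and once negative it stays negative. Hence $W$ is first
nondecreasing and then nonincreasing, which gives \eqref{eq:scalar}. Finally,
$W\ge0$ forces
\[
 0\le\Gamma'(1)=\frac{2(1-q)^2}{\E\sech^4X}-2\alpha\,\E\,\cE'(U)^2 .\qedhere
\]
\end{proof}

\section{The parameter interval}\label{sec:exist}

This section serves only to make the definition of $\alpha_\star$ independent of
numerical integration.

\begin{lemma}\label{lem:exist}
A critical triple exists.
\end{lemma}
\begin{proof}
The equations \eqref{eq:fp} determine $\psi$, and then $\alpha$, as continuous
functions of $q$. We show that $\sG$ changes sign on $[\frac12,\frac45]$. Let
$a=\E\,\cE'(U)$. Since $\cE'=\cE^2-x\cE$, Gaussian integration by parts gives
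$a=(1-q)K(1)$. Thus $\alpha=\psi(1-q)^2/a$.

Take $q=\frac12$. Then $U$ is standard, so $w=\cE$, $K'(0)=a^2$, $K(1)=2a$ and
$\int_0^1K=1$. Convexity gives $K(c)\le2a-(1-c)a^2$. Hence $1\le2a-a^2/2$, and
$a\ge2-\sqrt2$. Next, $e^{-\pi x^2/4}-\sech^2x$ has integral zero. It changes
sign once as $|x|$ grows, from positive to negative, because
$x^{-2}\log\cosh x$ decreases in $|x|$. Its expectation at $X$ is therefore
nonnegative. This says $\frac12\le(1+\pi\psi/2)^{-1/2}$, or $\psi\le6/\pi$.
Finally, a spin with mean $m$ has entropy
$\log2-\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}\ge(1-m^2)\log2$. Altogether,
\[
 \alpha J(1)=\frac\psi4\cdot\frac{1-a}a\le\frac{6}{4\pi\sqrt2}
 <0.34<\frac{\log2}2\le H .
\]

Take $q=\frac45$. Then $\psi\ge12$ by \eqref{eq:psi}, and $a\ge q/2=\frac25$
because $\cE(x)\ge\max(x,0)$. As $K$ lies above its tangent at $1$, we have
$J(1)\ge\frac12(K(1)-K'(1))\ge a^2$. Since
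$\int_\R(\log2\cosh x-x\tanh x)\dd x=\pi^2/6$,
\[
 H\le\frac{\pi^2/6}{\sqrt{24\pi}}<0.19<\frac{24}{125}
 \le\psi(1-q)^2a\le\alpha J(1).
\]
By \eqref{eq:G}, $\sG$ is positive at $q=\frac12$ and negative at $q=\frac45$.
\end{proof}

\section{The planted model}\label{sec:planted}

Fix the critical triple $(\alpha_\star,q,\psi)$ and let
$M=\lfloor\alpha_\star N\rfloor$. Divide the coordinates into
$\lfloor\sqrt N\rfloor$ blocks whose sizes differ by at most one. By rounding
quantiles, choose $m\in[-1,1]^N$, constant on blocks, such that its empirical law
tends to the law of $\tanh X$ and the set
\[
 \Omega=\{\sigma\in\{\pm1\}^N:\ \sigma-m\text{ sums to zero on each block}\}
\]
is nonempty. Let $\sigma$ be uniform on $\Omega$, and put $\tau=\sigma-m$ and
$\hat\tau=\tau/|\tau|$. The number $d_N=|\tau|^2/N=1-|m|^2/N$ is deterministic
and tends to $1-q$. Exchangeability within blocks gives $\E\tau=0$ and
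$\Cov\tau\preceq2\,\Id$.

Let $u_1,u_2,\ldots$ be copies of $U$, independent of each other and of $\tau$.
Given $u$ and $\tau$, draw independent rows $g^a$ with densities
$\ell_{u_a}(g\cdot\hat\tau)$ relative to $N(0,\Id)$. Thus only the component of
each row along $\hat\tau$ is altered. Let $\QQ_{m,u}$ be the law of
$(g^a)_{a\le M}$ given $u$, with $\tau$ averaged out, and let $\PP_0$ be the
standard Gaussian law.

\begin{proposition}[Cost of planting]\label{prop:kl}
$\E\KL(\QQ_{m,u}\,\|\,\PP_0)=o(N)$.
\end{proposition}

For the proof we also observe $Y_h=h\tau+B_h$. Compare the data
$((u_a,g^a)_{a\le k},Y_h)$ with independent noise, in which the $g^a$ are
standard Gaussian and $Y_h=B_h$. The likelihood ratio is
\[
 L_k(h)=\frac1{|\Omega|}\sum_{\tau'\in\Omega-m}
 e^{Y_h\cdot\tau'-h|\tau'|^2/2}\prod_{a\le k}\ell_{u_a}(g^a\cdot\hat\tau').
\]
Set $D_k(h)=N^{-1}\E\log L_k(h)$. We must show that $D_M(0)\to0$.

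Write $\langle\cdot\rangle$ for the posterior average given these data, and
$b_h,\Sigma_h$ for the posterior mean and covariance. By \eqref{eq:filter},
\begin{equation}\label{eq:Dh}
 D_k'(h)=\frac{\E|b_h|^2}{2N}\in\Bigl[0,\frac{d_N}2\Bigr],\qquad
 D_k''(h)=\frac{\E\|\Sigma_h\|_{\rm HS}^2}{2N}.
\end{equation}
Given the data and its own parameter $U$, a further row has relative density
$\chi=\langle\ell_U(g\cdot\hat\tau)\rangle$. So, with $g$ an independent standard
Gaussian vector,
\begin{equation}\label{eq:Dk}
 N\bigl(D_{k+1}(h)-D_k(h)\bigr)=\E[\chi\log\chi].
\end{equation}
Posterior averages are martingales in $k$. By Jensen's inequality, the increments
\eqref{eq:Dk} are nondecreasing in $k$ and lie in $[0,J(1)]$.

\begin{lemma}[Increment at a contact point]\label{lem:increment}
Let $k=O(N)$ and $h=O(1)$ depend on $N$. Suppose that, for a constant $C$,
\[
 D_k(h+s)\le D_k(h)+sD_k'(h)+Cs^2\qquad\text{for all }s\ge0 .
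\]
Then the increment \eqref{eq:Dk} is $J(r_N)+o(1)$, where $r_N=2D_k'(h)/d_N$.
\end{lemma}
\begin{proof}
We first show that $\Var\log L_k(h')=O(N)$, uniformly for bounded $h'$.
Permutations within blocks act transitively on $\Omega$, so the law of $L_k(h')$
given $\tau$ does not depend on $\tau$. We may therefore apply the Efron--Stein
inequality conditionally on $\tau$, to the independent inputs $B_{h'}$ and
$(u_a,g^a)$, and then average over $\tau$. The input $B_{h'}$ contributes at most
$h'N$ by the Gaussian Poincar\'e inequality. The input $(u_a,g^a)$ contributes at
most the mean square change in $\log L_k$ when that row is deleted. This is
$\E[\chi\log^2\chi]$, with $\chi$ formed from the other data. By \eqref{eq:ell}
and $\E_g\chi=1$, it is at most $1+\E\log^2(e/\Psi(U))<\infty$.

Next we show that the overlap concentrates. The hypothesis and the convexity of
$D_k$ give $D_k''(h)\le2C$ and $D_k'(h+s)-D_k'(h)\le4Cs$. By \eqref{eq:Dh} and
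the martingale property of $b$,
\[
 \E\|\Sigma_h\|_{\rm HS}^2\le4CN,\qquad \E|b_{h+s}-b_h|^2\le8CNs .
\]
Recall that $|b|\le\sqrt N$. The second bound and \eqref{eq:filter} show that,
for $s\le1$,
\[
 \frac{\log L_k(h+s)-\log L_k(h)}N=\frac{s|b_h|^2}{2N}
 +O_{L^2}\bigl(s^{3/2}+N^{-1/2}\bigr).
\]
The left side has variance $O(1/N)$. Taking $s=N^{-1/3}$ gives
$\Var(|b_h|^2/N)\to0$. For independent posterior samples $\tau^1,\tau^2,\ldots$,
the first bound gives
\[
 \E\bigl\langle(\tau^1\cdot\tau^2-|b_h|^2)^2\bigr\rangle
 =\E\bigl[\|\Sigma_h\|_{\rm HS}^2+2\,b_h\cdot\Sigma_hb_h\bigr]=O(N^{3/2}).
\]
Hence $\hat\tau^1\cdot\hat\tau^2-r_N\to0$ in probability.

Pass to any subsequence along which $r_N$ has a limit $r$, and fix $U=u$. The
quantity $\E_g\prod_{j\le n}\ell_u(g\cdot\hat\tau^j)$ is a bounded continuous
function of the Gram matrix of the unit vectors $\hat\tau^j$, since $\ell_u$ is
bounded and has only one discontinuity. So every moment of $\chi$ converges to
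that of $\ell_{u,r}(Z)$. These variables lie in $[0,e/\Psi(u)]$, so the means of
$x\log x$ converge too. The means lie between $0$ and $\log(e/\Psi(u))$, and
dominated convergence in $u$ gives $\E[\chi\log\chi]\to J(r)$. As $J$ is
continuous, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
We begin with $k=0$. The prior is the product law with mean $m$, conditioned on
$\Omega$. That event has probability at least $(N+1)^{-\sqrt N}$, because a
binomial with integer mean has its mode there. So $L_0(h)$ is at most $e^{o(N)}$
times the product of the one-coordinate likelihood ratios. The expected logarithm
of the $i$th factor is a continuous function of $(m_i,h)$. By \eqref{eq:filter},
its average at $m_i=\tanh X$ is $\frac12\int_0^h(1-q-v)=I(h)$. Thus, uniformly
for bounded $h$,
\begin{equation}\label{eq:D0}
 D_0(h)\le I(h)+o(1).
\end{equation}

Fix $\varepsilon\in(0,1)$ and then a small $\delta>0$. Put
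$t_k=k/(\alpha_\star N)$ and
\[
 \Theta(t,h)=(1-t)\,I\Bigl(\frac h{1-t}\Bigr)+\varepsilon t+\delta h^2 .
\]
Maximize $D_k(h)-\Theta(t_k,h)$ over $0\le t_k\le1-\varepsilon$ and $h\ge0$. The
value at $(0,0)$ is zero. We have $D_k(h)\le\alpha_\star J(1)+d_Nh/2$ and
$I(h)\ge(1-q)h/2-H$. So a maximizer $(k,h)$ exists and satisfies
$\delta h^2\le C_0+o(1)h$, where $C_0=\alpha_\star J(1)+H$. In particular
$h\le\sqrt{C_0/\delta}+o(1)$.

With $\bar h=h/(1-t_k)$, the first-order condition is
\[
 D_k'(h)=\partial_h\Theta(t_k,h)=\frac{1-q}2\rho(\bar h)+2\delta h .
\]
It holds also when $h=0$, since then $0\le D_k'(0)\le\partial_h\Theta=0$. Hence
$|r_N-\rho(\bar h)|\le4\sqrt{C_0\delta}/(1-q)+o(1)$. By Lemma~\ref{lem:spin},
$\partial_h^2\Theta\le1/(2\varepsilon)+2\delta$, so maximality supplies the
hypothesis of Lemma~\ref{lem:increment}.

Suppose that $k\ge1$. We use, in turn, \eqref{eq:scalar}, comparison with the
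point $(k-1,h)$, monotonicity of the increments, and Lemma~\ref{lem:increment}:
\begin{align*}
 \alpha_\star J(\rho(\bar h))+\varepsilon
 &\le\bar hI'(\bar h)-I(\bar h)+\varepsilon=\partial_t\Theta(t_k,h)\\
 &\le\alpha_\star N\bigl(D_k(h)-D_{k-1}(h)\bigr)+o(1)\\
 &\le\alpha_\star N\bigl(D_{k+1}(h)-D_k(h)\bigr)+o(1)
 =\alpha_\star J(r_N)+o(1).
\end{align*}
Since $J$ is uniformly continuous on $[0,1]$, this is impossible when $\delta$ is
small and $N$ is large. So $k=0$, and by \eqref{eq:D0} the maximum is $o(1)$.
Therefore $D_j(0)\le\varepsilon+o(1)$ for
$j=\lfloor(1-\varepsilon)\alpha_\star N\rfloor$. The remaining rows add at most
$\varepsilon\alpha_\star J(1)+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Approximate and exact solutions}\label{sec:solutions}

Let $A$ be the Gaussian matrix of Proposition~\ref{prop:approx}, with
$M=\lfloor\alpha_\star N\rfloor$ rows. Define the Lipschitz function
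$F(y)=\cE(-y/\sqrt{1-q})/\sqrt{1-q}$ and put
$\omega=\alpha_\star\E F'(\sqrt qZ)$. Starting from $m^0=\sqrt q\,\mathbf1$ and
$y^0=Am^0$, run the AMP iteration
\[
 x^{j}=A^{\top}F(y^{j-1})-\omega\,m^{j-1},\qquad m^j=\tanh x^j,\qquad
 y^j=Am^j-(1-q)F(y^{j-1}).
\]
We quote two standard facts, for each fixed $j\ge1$.

\emph{State evolution} (\cite{Bol14,BM}, in the form of
\cite[Theorem~1]{BMN}). By \eqref{eq:fp}, the empirical laws of $x^j$ and $y^j$
converge in probability, in the Wasserstein distance $W_2$, to $N(0,\psi)$ and
$N(0,q)$. Also $|y^j-y^{j-1}|^2/M\to2(q-c_j)$ in probability, where $c_1=0$ and
$c_{j+1}=\mathcal C(c_j)$. Here
\[
 \mathcal C(c)=\E[\tanh X_1\tanh X_2],\qquad
 \E X_1X_2=\alpha_\star\E[F(G_1)F(G_2)],\qquad \E G_1G_2=c,
\]
for centered Gaussian pairs $(X_1,X_2)$ and $(G_1,G_2)$ with variances $\psi$ and
$q$.

\emph{Conditioning} \cite{Bol14,BM}. Let $\Pi$ and $\Pi'$ project onto the
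orthogonal complements of $\{m^0,\ldots,m^j\}$ and
$\{F(y^0),\ldots,F(y^{j-1})\}$. The matrix $\bar A=A-\Pi'A\Pi$ is determined by
the iterates up to $y^j$. Given these iterates, $A$ has the law of
$\bar A+\Pi'\widetilde A\Pi$, where $\widetilde A$ is an independent copy of $A$.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
By the Hermite expansion, $\mathcal C$ is a nonlinear power series with
nonnegative coefficients, so it is increasing and strictly convex on $[0,q]$. We
have $\mathcal C(q)=q$ by \eqref{eq:fp}, and
\[
 \mathcal C'(q)=\alpha_\star\,\E F'(\sqrt qZ)^2\;\E\sech^4X\le1
\]
by \eqref{eq:AT}. Hence $\mathcal C(c)>c$ on $[0,q)$, and $c_j\uparrow q$. Given
$\varepsilon>0$, fix $j$ with $2\alpha_\star(q-c_j)<\varepsilon^2$.

Take $m$ and $u=(u_a)_{a\le M}$ from \S\ref{sec:planted}, with $u$ independent of
$A$. Let $\cF$ be generated by $u$ and the iterates up to $y^j$. Rearrange the
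coordinates of $m$ and $u$ to be in the same order as those of $m^j$ and $-y^j$.
By state evolution, $|m-m^j|$ and $|\sqrt{1-q}\,u+y^j|$ are $o_\PP(\sqrt N)$.
Now $Am^j=y^j+(1-q)F(y^{j-1})$, and $(1-q)F$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:Am}
 \bigl|Am^j-\sqrt{1-q}\,(\cE(u)-u)\bigr|\le(\varepsilon+o_\PP(1))\sqrt N .
\end{equation}

Given $\cF$, draw $\sigma=m+\tau$ and $\sqrt N\widetilde A$ from the planted model
with these rearranged parameters, and set $A'=\bar A+\Pi'\widetilde A\Pi$.
Rearranging does not change $\KL(\QQ_{m,u}\|\PP_0)$. By the conditioning
statement, data processing and Proposition~\ref{prop:kl}, the law of $A'$ has
entropy $o(N)$ relative to that of $A$.

Given $\cF$, the vector $\xi=\sqrt N\widetilde A\hat\tau$ has independent centered
coordinates of variance at most one, and $\cE(u)-u+\xi\ge0$. Since $\Pi m^j=0$ and
$\widetilde A\tau=\sqrt{d_N}\,\xi$,
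\[
 A'\sigma=Am^j+\sqrt{d_N}\,\xi
 +\bigl[A'(m-m^j)+\bar A\tau-\Pi'\widetilde A(\Id-\Pi)\tau
 -\sqrt{d_N}\,(\Id-\Pi')\xi\bigr].
\]
The operator norms of $\bar A$, $\widetilde A$ and $A'$ are $O_\PP(1)$. For
$\widetilde A$, this holds because it is a projected Gaussian matrix plus
$\xi\hat\tau^\top/\sqrt N$. The matrices $\bar A$, $\Id-\Pi$ and $\Id-\Pi'$ are
$\cF$-measurable and have rank at most $2j+1$, while $\tau$ and $\xi$ are
conditionally centered with covariance at most $2\,\Id$. So the last three terms
in the bracket have norm $O_\PP(1)$, and the first has norm $o_\PP(\sqrt N)$. By
\eqref{eq:Am}, with probability tending to one, $A'\sigma$ is within
$2\varepsilon\sqrt N$ of the nonnegative vector $\sqrt{1-q}\,(\cE(u)-u+\xi)$.

For probability measures $P,Q$ and any event $E$, one has
$Q(E)\log(1/P(E))\le\KL(Q\|P)+\log2$. It follows that
$\PP(\Delta(A)\le2\varepsilon\sqrt N)\ge e^{-o(N)}$. But $\Delta(A)$ is a
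$1$-Lipschitz function of the standard Gaussian array $\sqrt NA$. Gaussian
concentration gives $\E\Delta(A)\le(2\varepsilon+o(1))\sqrt N$.
\end{proof}

To make the constraints hard, we use a version of Talagrand's estimate for adding
one constraint \cite{Tal99,TalBook}.

\begin{lemma}\label{lem:one}
For each $\delta>0$ there are $C,c>0$ with the following property. Let $\mu$ be a
probability measure on $\{\pm1\}^N$ with atoms at most $e^{-\delta N}$, let $g$ be
standard Gaussian, and put $p=\mu\{\sigma:g\cdot\sigma\ge0\}$. Then
$\PP(p\le e^{-t})\le Ce^{-ct}$ for $0\le t\le N$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ so that every Hamming ball
$\{\sigma':\sigma\cdot\sigma'>(1-\eta)N\}$ has at most $e^{\delta N/2}$ points.
Draw $n\ge2$ independent samples from $\mu$. Except with probability
$n^2e^{-\delta N/2}$, their pairwise inner products are at most $(1-\eta)N$. The
probability that all of them violate the constraint is $\E(1-p)^n$. By Slepian's
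inequality, with independent standard Gaussians $Z,Z_1,\ldots,Z_n$,
\[
 \tfrac14\PP(p\le1/n)\le\E(1-p)^n\le n^2e^{-\delta N/2}
 +\PP\Bigl(\sqrt{1-\eta}\,Z+\sqrt\eta\,\max_{i\le n}Z_i<0\Bigr).
\]
Splitting according to whether $\max_iZ_i<\sqrt{\log n}$ bounds the last
probability by $e^{-n\Psi(\sqrt{\log n})}+n^{-\eta/2}\le Cn^{-\eta/2}$. Taking
$n=\lfloor e^t\rfloor$ proves the claim for $1\le t\le\delta N/8$. The other
values of $t$ follow by monotonicity, after adjusting $C$ and $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put $\Log x=\max(\log x,\delta N)$. In $\cZ_M(f_\beta)$, replace the factors
$e^{f_\beta}$ by $\mathbf1_{[0,\infty)}$ one row at a time. At a given step,
condition on the other rows and let $\cZ'$ be their partition function. If
$\cZ'\le e^{\delta N}$, the step does not change $\Log$ of the partition function.

Otherwise the Gibbs measure $\mu$ of the other rows has atoms at most
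$e^{-\delta N}$, since all weights are at most one. The step changes the partition
function from $\cZ'(p+p')$ to $\cZ'p$. Here $p$ is as in Lemma~\ref{lem:one},
$p+p'\le1$, and $\E p'=\E[e^{-\beta Z^2};Z<0]\le\beta^{-1/2}$. The decrease in
$\Log$ is at most $p'/p$, and also at most $T=\min(N,\log(1/p))$. Take
$t=\frac14\log\beta$ and $N\ge t$. The expected decrease is at most
\[
 e^t\beta^{-1/2}+\E[T;\,T\ge t]\le\beta^{-1/4}+C(t+1/c)e^{-ct}=:\varepsilon_\beta,
\]
and $\varepsilon_\beta\to0$ as $\beta\to\infty$.

The total decrease $\Log\cZ_M(f_\beta)-\Log|S_N^M|$ is thus nonnegative with mean
at most $M\varepsilon_\beta$. It is at least $\delta N$ when $S_N^M=\emptyset$ and
$\cZ_M(f_\beta)\ge e^{2\delta N}$. By Markov's inequality,
$\PP(S_N^M=\emptyset)\le M\varepsilon_\beta/(\delta N)+o(1)$. Let $N\to\infty$
and then $\beta\to\infty$.
\end{proof}

\section{The replica-symmetric bound}\label{sec:upper}

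This section is independent of \S\S\ref{sec:scalar}--\ref{sec:solutions}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $z\in\R^N$ and $z',z''\in\R^M$ be further independent standard Gaussian
vectors. For $t\in[0,1]$ and $s\in\R$ define
\begin{gather*}
 G_a=\sqrt{t/N}\;g^a\cdot\sigma
 +\sqrt{1-t}\,\bigl(\sqrt q\,z_a'+\sqrt{1-q}\,z_a''\bigr),\\
 \Lambda(t,s)=\frac1N\log\sum_\sigma\E_{z''}
 \exp\Bigl(\sum_{a\le M}f(G_a)+s\,z\cdot\sigma\Bigr),\qquad \phi=\E\Lambda .
\end{gather*}
Then $\Lambda(1,0)=N^{-1}\log\cZ_M(f)$. By the Gaussian Poincar\'e inequality,
$\Var\Lambda=O(1/N)$, uniformly in $t$ and in bounded $s$. Let
$\langle\cdot\rangle$ now denote the Gibbs average over independent replicas of
$(\sigma,z'')$. Define the bounded overlaps
\[
 R_{ll'}=\frac{\sigma^l\cdot\sigma^{l'}}N,\qquad
 Q_{ll'}=\frac1N\sum_{a\le M}f'(G_a^l)f'(G_a^{l'}),
\]
with means $\bar R=\E\langle R_{12}\rangle$ and
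$\bar Q=\E\langle Q_{12}\rangle\ge0$. Gaussian integration by parts gives
\begin{equation}\label{eq:phi}
 \partial_s\phi=s(1-\bar R),\qquad
 \partial_t\phi=-\tfrac12\,\E\langle(R_{12}-q)Q_{12}\rangle .
\end{equation}
In the second formula, the terms $f''+f'^2$ that come from $g$, $z'$ and $z''$
carry weights $1$, $-q$ and $-(1-q)$, and cancel. By continuity the formula also
gives the one-sided derivative at $t=1$.

Fix $\varepsilon\in(0,1)$, and let $(t,s)$ maximize
\[
 \phi(t,s)-\frac{1-q}2s^2+\varepsilon s-\varepsilon t
\]
over $[0,1]\times\R$. Since $|\phi|\le O(1)+|s|$, a maximizer exists and has
$|s|\le C$, with $C$ independent of $N$ and $\varepsilon$. Since $\phi$ is even in
$s$, we have $s\ge0$. Stationarity in $s$ reads $s(\bar R-q)=\varepsilon$, so
$\bar R>q$ and $s\ge\varepsilon$.

At this point the field energy $\mathcal H=z\cdot\sigma^1/N$ concentrates around
its mean $\bar{\mathcal H}=\partial_s\phi$. Indeed, for $0<\delta\le1$, Jensen's
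inequality gives
\[
 \delta\langle|\mathcal H-\bar{\mathcal H}|\rangle
 \le\frac1N\log\bigl\langle e^{\delta N|\mathcal H-\bar{\mathcal H}|}\bigr\rangle
 \le\frac{\log2}N+\max_\pm
 \bigl[\Lambda(t,s\pm\delta)-\Lambda(t,s)\mp\delta\bar{\mathcal H}\bigr].
\]
Each bracket has variance $O(1/N)$, and by maximality it has mean at most
$\delta^2/2$. Taking $\delta=N^{-1/4}$ gives
$\E\langle|\mathcal H-\bar{\mathcal H}|\rangle\to0$.

Write $T_1=\E\langle R_{12}Q_{12}\rangle$, $T_2=\E\langle R_{13}Q_{12}\rangle$ and
$T_3=\E\langle R_{34}Q_{12}\rangle$. Integration by parts in $z$ gives
\[
 \E\langle\mathcal HQ_{12}\rangle=s(\bar Q+T_1-2T_2),\qquad
 \E\langle\mathcal HQ_{23}\rangle=s(\bar Q+2T_2-3T_3).
\]
Both left sides equal $s(1-\bar R)\bar Q+o(1)$, and $s\ge\varepsilon$. So
$T_1-2T_2$ and $2T_2-3T_3$ both equal $-\bar R\bar Q+o(1)$. Consequently
\begin{align*}
 T_1-\bar R\bar Q+o(1)&=T_1+2(T_1-2T_2)-(2T_2-3T_3)=3(T_1-2T_2+T_3)\\
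 &=\frac3{N^2}\sum_{i,a}\E\bigl(\langle\sigma_if'(G_a)\rangle
 -\langle\sigma_i\rangle\langle f'(G_a)\rangle\bigr)^2\ge0 .
\end{align*}
By \eqref{eq:phi}, $\partial_t\phi\le-\frac12(\bar R-q)\bar Q+o(1)\le o(1)$.

If $t>0$, maximality requires $\partial_t\phi\ge\varepsilon$. Hence $t=0$ for
large $N$. Comparing with the point $(1,0)$, we obtain
\[
 \phi(1,0)\le\phi(0,s)-\frac{1-q}2s^2+(C+1)\varepsilon .
\]
Finally,
$\phi(0,s)=\frac MN\E\log\E_{Z'}e^{f(\sqrt qZ+\sqrt{1-q}Z')}+\E\log2\cosh(sZ)$,
and $\varepsilon$ is arbitrary.
\end{proof}

\section{Assembly}\label{sec:assembly}

We now prove Theorem~\ref{thm:main}, using the critical triple
$(\alpha_\star,q,\psi)$.

\emph{Upper bound.} Let $\alpha>\alpha_\star$ and $M=\lceil\alpha N\rceil$. The
function in braces in Proposition~\ref{prop:upper} has derivative
$s(q-\E\tanh^2(sZ))$, so its maximum is at $s=\sqrt\psi$. Take $f=\beta f^\circ$,
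where $f^\circ$ is smooth and bounded with bounded derivatives, zero on
$[0,\infty)$ and negative elsewhere. As $\beta\to\infty$, the bound of the
proposition decreases, by monotone convergence, to
\[
 \sG(\alpha,q,\psi)=(\alpha-\alpha_\star)\,\E\log\Psi(U)<0 .
\]
Fix $\beta$ for which the bound is negative. Since $\Var\log\cZ_M(f)=O(N)$, we
have $\PP(\cZ_M(f)<1)\to1$. Any solution would contribute $1$ to $\cZ_M(f)$, so
$\PP(M_N\ge\alpha N)\to0$.

\emph{Lower bound.} Let $0<\alpha<\alpha_\star$, $M=\lceil\alpha N\rceil$ and
$M_\star=\lfloor\alpha_\star N\rfloor$. Fix $\beta\ge4$, so that
$\E e^{f_\beta(Z)}\le\frac23$. By Proposition~\ref{prop:approx},
\[
 \log\cZ_{M_\star}(f_\beta)\ge-\beta\Delta(A)^2=-o_\PP(N).
\]
Averaging over the last $M_\star-M$ rows gives
$\E[\cZ_{M_\star}(f_\beta)/\cZ_M(f_\beta)]\le(2/3)^{M_\star-M}$. Put
$\delta=(\alpha_\star-\alpha)/6$, which does not depend on $\beta$. Since
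$\log\frac32>\frac13$, Markov's inequality shows that
$\PP(\cZ_M(f_\beta)\ge e^{2\delta N})\to1$. Proposition~\ref{prop:hard} now gives
$\PP(M_N\ge\alpha N)\to1$. This proves the Gaussian case.

\emph{Disorder.} The sharp-threshold and universality theorems of Nakajima and Sun
\cite{NS}, specialized to this model, say the following. For each subgaussian
entry law with mean zero and variance one, there is a deterministic sequence
$\alpha_N$ such that $M_N/N-\alpha_N\to0$ in probability, and this sequence
differs by $o(1)$ from the one for Gaussian entries. We have shown that the
Gaussian sequence tends to $\alpha_\star$, so all of them do.\qed

\end{document}
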